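# A Bregman Extragradient Method for Equilibrium and Fixed Point Problems without a Common Solution in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Strong convergence theorems for a pseudomonotone Lipschitz-type equilibrium problem coupled with countably many quasi-Bregman nonexpansive mappings normally assume a common solution. We give a self-adaptive extragradient method with accumulated cuts that recovers the usual Bregman projection when such a solution exists. When none exists, the method still converges strongly, provided that the individual problems are solvable, the search set is bounded and the least discrepancy $\Delta$ between the solution sets is finite. Its limit is the Bregman projection of the anchor onto the set of points with discrepancy at most $\tau\Delta$, for any prescribed $\tau>1$. More generally, we determine exactly which continuous tolerances $\varphi(\Delta)$ can replace $\tau\Delta$. For every other tolerance, including $\tau=1$, no deterministic or randomized method based on evaluations of the mappings converges strongly to an acceptable point on all instances.

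**Keywords:** equilibrium problem; inconsistent constraints; Bregman distance; strong convergence; reflexive Banach space

## 1. Introduction

The equilibrium problem goes back to the minimax inequality of Fan and owes its present form to Blum and Oettli [1]. It covers optimization problems, saddle point problems and variational inequalities. Given a nonempty closed convex subset $C$ of a real reflexive Banach space $E$ and a bifunction $g:C\times C\to\mathbb R$, it asks for
$$x\in C\quad\text{such that}\quad g(x,y)\ge0\quad\forall y\in C.\tag{1}$$
Its solution set is written $EP(g)$.

The extragradient method of Korpelevich [2] was carried over to (1) by Quoc et al. [3]. Hieu [4] gave a strongly convergent subgradient version in Hilbert spaces, and Eskandani et al. [5] gave a Bregman extragradient method in reflexive spaces. Bokodisa, Jolaoso and Aphane [6] combined a self-adaptive stepsize with countably many quasi-Bregman nonexpansive mappings $T_l$. Their main theorem gives strong convergence to the Bregman projection of an anchor $u$ onto
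$$Sol=EP(g)\cap\bigcap_{l\ge1}F(T_l),$$
provided that $Sol\neq\emptyset$. Related work adds inertia [7] or further families of constraints [8], or relaxes the assumptions on $g$ [9,10]. These methods also aim at a solution that is assumed to exist.

This assumption is hard to verify, and an arbitrarily small change of the data can destroy it. The method of [6] may then converge to a point far from $F(T_l)$ although the sets almost meet (Example 1).

Inconsistent problems are well understood when one can project onto each set; see [11,12] and the survey [13]. Projections onto $EP(g)$ and $F(T_l)$ are not available here. The closest results we know concern the nearest points of two intersections, computed from projections onto their constituent sets. Aharoni et al. [14] treat finite-dimensional polyhedra. Censor et al. [15] work under conditions that hold for compact strictly convex sets in Euclidean space.

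In this paper we extend the main theorem of [6] to the inconsistent case and find the exact extent to which this can be done. Let $\Phi(x)$ be a convex measure of the distances from $x$ to $EP(g)$ and to the sets $F(T_l)$. Let $\Delta$ be its infimum over a closed convex search set $X\subset C$. A *tolerance* is a continuous function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(t)\ge t$. It defines the set of acceptable points
$$S_\varphi=\{x\in X:\Phi(x)\le\varphi(\Delta)\}.$$
If $X=C$, $Sol\ne\emptyset$ and $\varphi(0)=0$, then $S_\varphi=Sol$. We call $\varphi$ *admissible* if
$$\lim_{t\uparrow\delta}\frac{(\delta-\varphi(t))_+}{\delta-t}=0\qquad\text{for every }\delta>0.\tag{2}$$
For example, $\varphi(t)=\tau t$ is admissible for $\tau>1$ but not for $\tau=1$. We prove the following.

- Suppose that the individual solution sets are nonempty, that $\Delta<\infty$, and that $X$ is bounded or meets $Sol$. For admissible $\varphi$, our method converges strongly to the Bregman projection of $u$ onto $S_\varphi$ (Theorem 1). The remaining hypotheses are implied by those of [6].
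- If $\varphi$ is not admissible, no method based on evaluations converges strongly to a point of $S_\varphi$ on all instances. This holds already for $g=0$ and one firmly nonexpansive mapping in a Hilbert space. Boundedness cannot be omitted in the inconsistent case either (Theorem 3).

Several ingredients are borrowed. The extragradient step and the stepsize rule follow [6]. Accumulating cuts is the shrinking projection technique [16,17], and the use of nested sets to obtain norm convergence first follows [18]. Projecting onto a level set of a lower model comes from level methods [19], and $S_\varphi$ is modelled on the residual principle of regularization theory [20]. The negative results use a resisting oracle [21] and an oscillation argument of the kind used in [22]. They are related to Neumann's study [23] of the information that a nonexpansive mapping carries about its fixed points.

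We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $F(T)$ for the fixed point set of $T$, and $d(x,K)$ for the norm distance from $x$ to $K$. Also $t_+=\max\{t,0\}$, $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$.

## 2. Preliminaries

The Bregman distance of a differentiable convex function $f:E\to\mathbb R$ is
$$D_f(a,b)=f(a)-f(b)-\langle\nabla f(b),a-b\rangle .$$
It satisfies the three point identity
$$D_f(a,c)=D_f(a,b)+D_f(b,c)+\langle\nabla f(b)-\nabla f(c),a-b\rangle.\tag{3}$$
We always assume that $f$ is convex and has the following properties:

- it is Fréchet differentiable;
- it is coercive, in the sense that $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$;
- it is totally convex at every point $a$, that is, $D_f(b_n,a)\to0$ implies $b_n\to a$.

Then $f$ is strictly convex. On each nonempty closed convex set $K$, the function $D_f(\cdot,u)$ has a unique minimizer $Proj^f_K(u)$.

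**Lemma 1.** *Let $a_n\to a$ in $E$.*

1. *$\nabla f(a_n)\to\nabla f(a)$, and $D_f(\cdot,a_n)\to D_f(\cdot,a)$ uniformly on bounded sets.*
2. *If $D_f(b_n,a_n)\to0$, then $b_n\to a$.*
3. *If $D_f(a,b_n)\to0$, then $b_n\to a$.*
4. *If $b_n\rightharpoonup b$ and $\limsup D_f(b_n,a)\le D_f(b,a)$, then $b_n\to b$.*

**Proof.** The derivative of a Fréchet differentiable convex function is norm-to-norm continuous [24, Chapter 2], which gives part 1. In part 2, coercivity makes $\{b_n\}$ bounded, so $D_f(b_n,a)\to0$ by part 1.

For part 3, let $\|e\|=1$ and $t>0$. By (3),
$$0\le D_f(a+te,b_n)=D_f(a+te,a)+D_f(a,b_n)+t\langle\nabla f(a)-\nabla f(b_n),e\rangle .$$
Hence $\limsup\|\nabla f(b_n)-\nabla f(a)\|_*\le t^{-1}\sup_eD_f(a+te,a)$. The right side tends to $0$ as $t\downarrow0$, so $\nabla f(b_n)\to\nabla f(a)$. Moreover,
$$D_f(b_n,a)\le\|\nabla f(b_n)-\nabla f(a)\|_*\|b_n-a\|.$$
Coercivity shows that $\{b_n\}$ is bounded, and therefore $D_f(b_n,a)\to0$.

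In part 4, identity (3) gives $D_f(b_n,b)\to0$. □

We impose the following conditions, in which $x,y,z$ range over $C$.

- **(A1)** $g(x,y)\ge0$ implies $g(y,x)\le0$.
- **(A2)** $g(x,z)\le g(x,y)+g(y,z)+c_1D_f(y,x)+c_2D_f(z,y)$ for some constants $c_1,c_2>0$.
- **(A3)** $g(x,x)=0$.
- **(A4)** $g(\cdot,y)$ is upper semicontinuous in the norm topology.
- **(A5)** $g(x,\cdot)$ is convex and lower semicontinuous.
- **(A6)** Each $T_l:E\to E$, $l\in\mathbb N$, is quasi-Bregman nonexpansive: $F(T_l)\neq\emptyset$ and $D_f(q,T_lw)\le D_f(q,w)$ for $q\in F(T_l)$ and $w\in E$. In addition, $w_n\to w$ and $T_lw_n\to w$ imply $w\in F(T_l)$.

The last requirement holds whenever $I-T_l$ is demiclosed at zero.

**Lemma 2.** *The sets $F(T_l)$ and $EP(g)$ are closed and convex. If $C$ is bounded, then $EP(g)\ne\emptyset$.*

**Proof.** These facts are standard. The set $F(T_l)$ is the intersection over $w\in E$ of the closed convex sets $\{q:D_f(q,T_lw)\le D_f(q,w)\}$; for the nontrivial inclusion, take $w=q$.

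Put $G(y)=\{q\in C:g(y,q)\le0\}$, a closed convex set. By (A1), $EP(g)\subset\bigcap_yG(y)$. Conversely, let $q$ lie in this intersection and put $y_t=(1-t)q+ty$ for $t\in(0,1)$. Then $0=g(y_t,y_t)\le t\,g(y_t,y)$, and (A4) gives $g(q,y)\ge0$.

If a convex combination $q$ of $y_1,\dots,y_m$ lay in no $G(y_i)$, then (A1) would give $g(q,y_i)<0$ for all $i$, and hence $g(q,q)<0$. So every such convex hull is covered by the corresponding sets $G(y_i)$. By Fan's lemma [25], compact sets with this covering property have a common point. For bounded $C$ the sets $G(y)$ are weakly compact, so the lemma applies. □

**Lemma 3.** *Let $M_n$ be decreasing closed convex sets with $M=\bigcap_nM_n\neq\emptyset$.*

1. *$d(x,M_n)\uparrow d(x,M)$ for every $x\in E$.*
2. *Let $p_n\to p$ and $\varepsilon>0$. The minimizer $w_n$ of $J_n=\|\cdot-p_n\|+\varepsilon D_f(\cdot,p_n)$ on $M_n$ converges strongly to the minimizer $\bar w$ of $J=\|\cdot-p\|+\varepsilon D_f(\cdot,p)$ on $M$.*

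**Proof.** Every weak cluster point of a sequence whose $n$th term lies in $M_n$ belongs to $M$. Applying this to nearest points to $x$ proves part 1.

In part 2, $J_n(w_n)\le J_n(\bar w)\to J(\bar w)$. Hence $\{w_n\}$ is bounded, and $\limsup J(w_n)\le J(\bar w)$ by Lemma 1(1). Since $J$ is weakly lower semicontinuous and strictly convex, $w_n\rightharpoonup\bar w$. From $\liminf\|w_n-p\|\ge\|\bar w-p\|$ we obtain $\limsup D_f(w_n,p)\le D_f(\bar w,p)$. Now apply Lemma 1(4). □

## 3. Main Results

We first define the discrepancy. The mappings may be grouped into blocks by a map $\pi:\mathbb N\to\mathbb N$, and we put $\pi(0)=0$. Let
$$K_0=EP(g),\qquad K_i=\bigcap_{\pi(l)=i}F(T_l)\quad(i\ge1),$$
where $K_i=E$ for an empty block. The choice $\pi(l)=l$ requires no compatibility between the mappings.

Fix a function $\theta:[0,\infty)^{\mathbb N_0}\to[0,\infty]$ that is convex, nondecreasing, lower semicontinuous for coordinatewise convergence, and zero exactly at the origin. For a nonempty closed convex set $X\subset C$, define
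$$\Phi(x)=\theta\big(d(x,K_0),d(x,K_1),\dots\big),\qquad\Delta=\inf_X\Phi .$$
The function $\Phi$ is convex and lower semicontinuous, and its zero set is $Sol$. Examples are $\theta(t)=\sup_it_i$ and $\theta(t)=\sum_i\alpha_it_i^2$ with $\alpha_i>0$. Redefining $\theta(t)=\infty$ for $t_0>0$ makes the equilibrium condition a hard constraint.

In place of $Sol\ne\emptyset$ we assume:

- **(B1)** every $K_i$ is nonempty and $\Delta<\infty$;
- **(B2)** $X$ is bounded or $X\cap Sol\neq\emptyset$.

---

**Algorithm 1** (Level extragradient method)

**Initialization.** Choose $u\in E$, $\lambda_0>0$, $\sigma\in(0,1)$ and a tolerance $\varphi$. Put $\psi_0=\varphi$ and $\psi_k(t)=(1+1/k)t$ for $k\ge1$. Choose a sequence $(k_n,l_n,j_n)$ in which every element of $\mathbb N_0\times\mathbb N_0\times\mathbb N$ occurs infinitely often. Set $K_0^0=C$, $K_i^0=E$ for $i\ge1$, and $n=0$.

**Step 1.** Let $\Phi_n(x)=\theta\big(d(x,K_0^n),d(x,K_1^n),\dots\big)$ and $\Delta_n=\min_X\Phi_n$. For a tolerance $\psi$, let $P_n(\psi)$ be the Bregman projection of $u$ onto $\{x\in X:\Phi_n(x)\le\psi(\Delta_n)\}$. Compute
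$$x_n=P_n(\varphi),\qquad p_n=P_n(\psi_{k_n}).$$

**Step 2.** With $i=\pi(l_n)$, compute
$$w_n=\operatorname{argmin}\{\|w-p_n\|+j_n^{-1}D_f(w,p_n):w\in K_i^n\}.$$

**Step 3.** If $l_n\ge1$, put $\lambda_{n+1}=\lambda_n$ and
$$H_n=\{q\in E:D_f(q,T_{l_n}w_n)\le D_f(q,w_n)\}.$$
If $l_n=0$, compute
$$y_n=\operatorname{argmin}\{\lambda_ng(w_n,y)+D_f(y,w_n):y\in C\},$$
$$z_n=\operatorname{argmin}\{\lambda_ng(y_n,y)+D_f(y,w_n):y\in C\},$$
$$H_n=\{q\in E:\langle\nabla f(w_n)-\nabla f(z_n),q-z_n\rangle+\lambda_ng(y_n,z_n)\le0\}.$$
In this case let $\gamma_n=g(w_n,z_n)-g(w_n,y_n)-g(y_n,z_n)$ and
$$\lambda_{n+1}=\begin{cases}\min\Big\{\lambda_n,\dfrac{\sigma\,(D_f(y_n,w_n)+D_f(z_n,y_n))}{\gamma_n}\Big\}&\text{if }\gamma_n>0,\\ \lambda_n&\text{otherwise.}\end{cases}$$

**Step 4.** Put $K_i^{n+1}=K_i^n\cap H_n$ and leave the other sets unchanged. Increase $n$ by one and return to Step 1.

---

**Remark 1.**

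(i) Each $H_n$ is defined by one affine inequality, and $\Phi_n$ involves finitely many distances. An iteration uses one extragradient step or one value of one mapping. Neither $c_1$, $c_2$ nor $\Delta$ has to be known.

(ii) If $X\cap Sol\ne\emptyset$ and $\varphi(0)=0$, then $\Delta_n=0$ and $w_n=p_n=x_n$. The algorithm then reduces to a shrinking projection method.

(iii) Unlike the Halpern iteration of [6], the algorithm stores its cuts, so the convex programs in Steps 1 and 2 grow with $n$. We compute $z_n$ over $C$ because $g$ is defined only on $C\times C$.

Conditions (A1)–(A6), (B1) and (B2) are in force in the next two lemmas.

**Lemma 4.** *Algorithm 1 is well defined, $K_i\subset K_i^n$ for all $i$ and $n$, and $\{\lambda_n\}$ has a positive limit. If $l_n=0$ and $q\in H_n$, then*
$$D_f(q,z_n)+\Big(1-\frac{\sigma\lambda_n}{\lambda_{n+1}}\Big)\big(D_f(y_n,w_n)+D_f(z_n,y_n)\big)\le D_f(q,w_n).\tag{4}$$

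**Proof.** By (A2), the quotient in the stepsize rule is at least $\sigma/\max\{c_1,c_2\}$. Thus the stepsizes are nonincreasing and bounded away from zero.

Suppose that $K_i\subset K_i^n$ for all $i$. Then $\Phi_n\le\Phi$, so $\inf_X\Phi_n$ is finite. By (B2) it is attained, either by weak compactness or at a point of $X\cap Sol$. The level sets in Step 1 are therefore nonempty, closed and convex.

The objectives in Steps 2 and 3 are strictly convex and lower semicontinuous. They have bounded sublevel sets, because $f$ is coercive and $g(x,\cdot)$ has a continuous affine minorant. So they have unique minimizers. Note that $w_n\in C$ when $l_n=0$.

If $l_n\ge1$, then $F(T_{l_n})\subset H_n$ by (A6). Let $l_n=0$. Comparing each minimizer with nearby points of the segment joining it to $q\in C$ gives
$$\lambda_n\big(g(w_n,q)-g(w_n,y_n)\big)\ge\langle\nabla f(w_n)-\nabla f(y_n),q-y_n\rangle,\tag{5}$$
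$$\lambda_n\big(g(y_n,q)-g(y_n,z_n)\big)\ge\langle\nabla f(w_n)-\nabla f(z_n),q-z_n\rangle.\tag{6}$$
For $q\in EP(g)$ we have $g(y_n,q)\le0$, so (6) gives $q\in H_n$. This completes the induction.

Finally, let $q\in H_n$. Add the inequality defining $H_n$ to (5) evaluated at $z_n$. By (3), the result is
$$D_f(q,z_n)-D_f(q,w_n)+D_f(z_n,y_n)+D_f(y_n,w_n)\le\lambda_n\gamma_n .$$
The stepsize rule gives $\lambda_{n+1}\gamma_n\le\sigma(D_f(y_n,w_n)+D_f(z_n,y_n))$, and (4) follows. □

**Lemma 5.** *Let $N$ be an infinite set of indices on which $l_n=l$ is constant. Suppose that $w_n\to w$ along $N$ and that $w\in H_n$ for all $n\in N$. Then $w\in F(T_l)$ if $l\ge1$, and $w\in EP(g)$ if $l=0$.*

**Proof.** All limits are taken along $N$. We have $D_f(w,w_n)\to0$.

If $l\ge1$, then $D_f(w,T_lw_n)\to0$. Lemma 1(3) gives $T_lw_n\to w$, and (A6) gives $w\in F(T_l)$.

If $l=0$, then $w\in C$. Take $q=w$ in (4). Since $\lambda_n/\lambda_{n+1}\to1$, we obtain $D_f(y_n,w_n)\to0$ and $D_f(z_n,y_n)\to0$. By Lemma 1(2), $y_n\to w$ and $z_n\to w$. The gradients of $f$ at $w_n$, $y_n$ and $z_n$ all tend to $\nabla f(w)$.

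Inequality (5) with $q=z_n$ now yields $\liminf\big(g(w_n,z_n)-g(w_n,y_n)\big)\ge0$. By (A2), $\liminf g(y_n,z_n)\ge0$. For every $q\in C$, (6) and (A4) then give
$$g(w,q)\ge\limsup g(y_n,q)\ge0.\qquad\square$$

The next lemma is where admissibility enters. The difficulty is that $\Delta_n$ approaches its limit from below, so the level sets in Step 1 need not contain the limiting level set.

**Lemma 6.** *Let $\Phi_n:X\to[0,\infty]$ be a nondecreasing sequence of lower semicontinuous convex functions. Put $\Phi_\infty=\sup_n\Phi_n$, $\Delta_n=\inf_X\Phi_n$ and $\delta=\inf_X\Phi_\infty$. Suppose that $\delta<\infty$, and that $X$ is bounded or $\Phi_\infty$ has a zero in $X$. Then all these infima are attained and $\Delta_n\uparrow\delta$. For every admissible $\psi$,*
$$Proj^f_{\{\Phi_n\le\psi(\Delta_n)\}}(u)\to Proj^f_{\{\Phi_\infty\le\psi(\delta)\}}(u).$$

**Proof.** If $\Phi_\infty$ has a zero, all the infima equal $0$ and are attained. Otherwise $X$ is weakly compact. Let $s_n$ minimize $\Phi_n$, and let $s$ be a weak cluster point of $\{s_n\}$. For $n\ge m$ we have $\Phi_m(s_n)\le\Delta_n$. Hence $\Phi_\infty(s)\le\lim\Delta_n\le\delta$, which proves the first assertions.

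Denote the projections in the statement by $v_n$ and $v$. We construct points $q_n\to v$ in $X$ with $\Phi_n(q_n)\le\psi(\Delta_n)$ for large $n$.

*Case 1: $\Delta_n=\delta$ for large $n$.* Take $q_n=v$.

*Case 2: $\Delta_n<\delta$ for all $n$.* Then $\delta>0$ and $X$ is bounded. Put
$$t_n=\frac{(\psi(\delta)-\psi(\Delta_n))_+}{\psi(\delta)-\Delta_n}\in[0,1],\qquad q_n=(1-t_n)v+t_ns_n .$$
By convexity,
$$\Phi_n(q_n)\le(1-t_n)\psi(\delta)+t_n\Delta_n\le\psi(\Delta_n).$$
If $\psi(\delta)>\delta$, then $t_n\to0$ by continuity of $\psi$. If $\psi(\delta)=\delta$, then $t_n\to0$ by (2). Thus $q_n\to v$.

In both cases,
$$\limsup D_f(v_n,u)\le\lim D_f(q_n,u)=D_f(v,u).$$
So $\{v_n\}$ is bounded. Any weak cluster point $v'$ lies in $X$ and satisfies $\Phi_m(v')\le\psi(\delta)$ for all $m$, as well as $D_f(v',u)\le D_f(v,u)$. Hence $v'=v$. Therefore $v_n\rightharpoonup v$, and Lemma 1(4) gives $v_n\to v$. □

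**Theorem 1.** *Let $f$ be as in Section 2. Assume (A1)–(A6), (B1) and (B2), and let $\varphi$ be admissible. Then Algorithm 1 satisfies $\Delta_n\uparrow\Delta$, the set $S_\varphi$ is nonempty, and*
$$x_n\to Proj^f_{S_\varphi}(u).$$

**Proof.** Let $K_i^\infty=\bigcap_nK_i^n$, which contains $K_i$. By Lemma 3(1) and the monotonicity and lower semicontinuity of $\theta$,
$$\Phi_\infty(x):=\sup_n\Phi_n(x)=\theta\big(d(x,K_0^\infty),d(x,K_1^\infty),\dots\big)\le\Phi(x).$$
Lemma 6 therefore applies. It gives $\Delta_n\uparrow\delta:=\min_X\Phi_\infty\le\Delta$. Since every $\psi_k$ is admissible, it also gives
$$P_n(\psi_k)\to v^k:=Proj^f_{\{x\in X:\,\Phi_\infty(x)\le\psi_k(\delta)\}}(u)\qquad(k\in\mathbb N_0).$$

The sets $K_i^\infty$ may be larger than $K_i$. We claim that nevertheless
$$\Phi(v^k)=\Phi_\infty(v^k)\qquad(k\in\mathbb N_0).\tag{7}$$
Fix $k,i\in\mathbb N_0$ and $j\in\mathbb N$. Let $\bar w$ minimize $\|\cdot-v^k\|+j^{-1}D_f(\cdot,v^k)$ on $K_i^\infty$. For any $l$ with $\pi(l)=i$, consider the infinitely many $n$ with $(k_n,l_n,j_n)=(k,l,j)$. Along these indices $p_n\to v^k$, so $w_n\to\bar w$ by Lemma 3(2). Also $\bar w\in K_i^{n+1}\subset H_n$. Thus Lemma 5 applies for every such $l$, and $\bar w\in K_i$. For an empty block this inclusion is trivial.

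It follows that, for every $w\in K_i^\infty$,
$$d(v^k,K_i)\le\|\bar w-v^k\|\le\|w-v^k\|+j^{-1}D_f(w,v^k).$$
Let $j\to\infty$ and take the infimum over $w$. This gives $d(v^k,K_i)\le d(v^k,K_i^\infty)$. The reverse inequality holds because $K_i\subset K_i^\infty$, so (7) is proved.

For $k\ge1$, (7) gives $\Delta\le\Phi(v^k)\le(1+1/k)\delta$. Hence $\delta=\Delta$.

For $k=0$, (7) now gives $v^0\in S_\varphi$. The point $v^0$ minimizes $D_f(\cdot,u)$ on $\{x\in X:\Phi_\infty(x)\le\varphi(\Delta)\}$, and this set contains $S_\varphi$. Therefore $v^0=Proj^f_{S_\varphi}(u)$. Since $x_n=P_n(\psi_0)\to v^0$, the proof is complete. □

The first consequence is the conclusion of [6, Theorem 1], obtained for Algorithm 1.

**Corollary 1.** *Assume (A1)–(A6) and $Sol\neq\emptyset$. Take $X=C$ and $\varphi(t)=\tau t$ with $\tau>1$. Then $x_n\to Proj^f_{Sol}(u)$.*

**Proof.** Here (B1) and (B2) hold, $\Delta=0$ and $S_\varphi=Sol$. □

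**Corollary 2.** *Assume (A1)–(A6). Let $C$ be bounded and let $\sup_ld(0,F(T_l))<\infty$, which is automatic for a finite family. Put*
$$\Delta=\min_{x\in EP(g)}\sup_ld(x,F(T_l)).$$
*Take $X=C$, $\pi(l)=l$ and $\varphi(t)=\tau t$ with $\tau>1$. Let $\theta(t)=\sup_it_i$ if $t_0=0$, and $\theta(t)=\infty$ otherwise. Then $\{x_n\}$ converges strongly to the Bregman projection of $u$ onto*
$$\{x\in EP(g):d(x,F(T_l))\le\tau\Delta\text{ for all }l\}.$$
*Moreover, $Sol=\emptyset$ if and only if $\Delta_n>0$ for some $n$.*

**Proof.** By Lemma 2, $EP(g)$ is nonempty and weakly compact. Hence $\Delta$ is finite and attained, and Theorem 1 applies. The last assertion holds because $\Delta_n\uparrow\Delta$, and $\Delta=0$ exactly when $Sol\ne\emptyset$. □

## 4. Application: Variational Inequality

For $A:C\to E^*$, let $VI(C,A)$ be the set of $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. This is $EP(g)$ for $g(x,y)=\langle Ax,y-x\rangle$. The extragradient step of Algorithm 1 becomes
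$$y_n=Proj^f_C\big((\nabla f)^{-1}(\nabla f(w_n)-\lambda_nAw_n)\big),$$
$$z_n=Proj^f_C\big((\nabla f)^{-1}(\nabla f(w_n)-\lambda_nAy_n)\big),$$
with $\gamma_n=\langle Aw_n-Ay_n,z_n-y_n\rangle$.

**Theorem 2.** *Let $C$ be bounded, and let $A$ be pseudomonotone and $L$-Lipschitz. Let $f$ be as in Section 2, with $D_f(x,y)\ge\nu\|x-y\|^2$ for some $\nu>0$. Assume (A6) and $F=\bigcap_lF(T_l)\ne\emptyset$. Put all the mappings in one block, and choose $X$, $\theta$ and $\varphi$ as in Corollary 2. Then $\Delta_n$ increases to the distance $\Delta$ between $VI(C,A)$ and $F$, and $\{x_n\}$ converges strongly to the Bregman projection of $u$ onto*
$$\{x\in VI(C,A):d(x,F)\le\tau\Delta\}.$$

**Proof.** Conditions (A1) and (A3)–(A5) are immediate. Condition (A2) follows from
$$\langle Ax-Ay,z-y\rangle\le\frac{L}{2\nu}\big(D_f(y,x)+D_f(z,y)\big).$$
Lemma 2 gives $VI(C,A)\neq\emptyset$, so (B1) and (B2) hold. Apply Theorem 1. □

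## 5. Examples and Optimality

In this section $E$ is a Hilbert space, $f=\frac12\|\cdot\|^2$, $g=0$ and $X=C$. All the $T_l$ equal one firmly nonexpansive mapping $T$ with $F(T)\neq\emptyset$, and $\theta(t)=\sup_it_i$. Conditions (A1)–(A6) and (B1) then hold, and $\Phi(x)=d(x,F(T))$ on $C$.

**Example 1.** Let $E=\mathbb R^2$, $0<\eta\le1$, $C=[-1,1]\times\{\eta\}$ and $u=0$. Define a symmetric matrix $Q$ by
$$\langle Q\xi,\xi\rangle=\tfrac14(\eta\xi_1-\xi_2)^2+\tfrac14\eta^2\xi_1^2 .$$
It is positive definite and $\|Q\|\le3/4$. So $T=I-Q$ is firmly nonexpansive, $F(T)=\{0\}$ and $\Delta=\eta$.

With $\beta_{n,0}=1/2$ and zero subgradients, the algorithm of [6] reads
$$z_n=P_Cx_n,\qquad x_{n+1}=(1-\alpha_n)(I-Q/2)z_n,$$
where $P_C$ is the metric projection and $\alpha_n\to0$. The mapping $P_C(I-Q/2)$ is a strict contraction. Its fixed point is $(1/2,\eta)$, the minimizer of $\langle Q\xi,\xi\rangle$ on $C$. Hence $z_n\to(1/2,\eta)$ and $\lim d(x_n,F(T))\ge5/16$, however small $\Delta$ is. By Theorem 1, Algorithm 1 with any admissible tolerance converges to $(0,\eta)$.

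We now turn to arbitrary methods. A *method* produces queries $q_n\in E$ and outputs $x_n\in E$. The query $q_n$ is a function of the answers $Tq_1,\dots,Tq_{n-1}$, and $x_n$ is a function of $Tq_1,\dots,Tq_n$. These functions are defined for all answer sequences and may use all the data except $T$. They are arbitrary for a deterministic method. For a randomized method they also depend on a random seed and are jointly measurable. By repeating outputs, this model covers algorithms that make any finite number of evaluations per iteration.

**Lemma 7.** *Let $E=Y\times\mathbb R$, where $Y$ is a separable Hilbert space. Let $G_1\supset G_2\supset\cdots$ be closed convex subsets of $Y$ with $G_\infty=\bigcap_kG_k\neq\emptyset$, and let $U_k\subset E$ be open. Suppose that a method satisfies $\mathbb P(x_n\in U_k)\to1$ as $n\to\infty$ whenever $T$ is firmly nonexpansive and $F(T)=G_k\times\{h\}$, with $k\in\mathbb N$ and $h\in[0,1]$.*

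*Then there are $h\in[0,1]$, a firmly nonexpansive $T$ with $F(T)=G_\infty\times\{h\}$, and indices $n_1<n_2<\cdots$ such that*
$$\mathbb P(x_{n_k}\in U_k)\ge2/3\qquad\text{for all }k.\tag{8}$$

**Proof.** We simulate the method with answers $a_n$ obtained from deterministic convex functions $\Psi_n$. Put $\Psi_0=0$, $I_0=[0,1]$, $\kappa_1=1$ and $\eta_n=2^{-n-4}$.

At step $n$, the method computes $q_n$ from $a_1,\dots,a_{n-1}$. Choose a nondegenerate closed interval $I_n\subset I_{n-1}$, of length at most $2^{-n}$, that contains the last coordinate of $q_n$ with probability at most $\eta_n$. One of sufficiently many disjoint subintervals has this property. Let $M_n=G_{\kappa_n}\times I_n$.

Next choose $\mu_n\in(0,1]$ so small that the event
$$0<\Psi_m(a_m)<\mu_nd(a_m,M_n)^2\quad\text{for some }1\le m<n\tag{9}$$
has probability at most $\eta_n$. This is possible because the event decreases to the empty set as $\mu_n\downarrow0$. Define
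$$\Psi_n=\max\{\Psi_{n-1},\mu_nd(\cdot,M_n)^2\},\qquad a_n=\operatorname{argmin}\big(\Psi_n+\tfrac12\|\cdot-q_n\|^2\big).$$
If the simulated output $x_n$ lies in $U_{\kappa_n}$ with probability at least $5/6$, put $\kappa_{n+1}=\kappa_n+1$. Otherwise put $\kappa_{n+1}=\kappa_n$.

The sets $M_n$ decrease to $M=G_\kappa\times\{h\}$, where $\kappa=\lim\kappa_n\in\mathbb N\cup\{\infty\}$. The function $\Psi=\sup_n\Psi_n$ is convex and lower semicontinuous, satisfies $0\le\Psi\le d(\cdot,M)^2$, and has zero set $M$. Its proximal mapping $T$ is therefore firmly nonexpansive, with $F(T)=M$.

Likewise, $\Psi_n$ has zero set $M_n$ and $0\le\Psi_n\le d(\cdot,M_n)^2$. Thus $\partial\Psi_n=\{0\}$ on $M_n$. Since $q_n-a_n\in\partial\Psi_n(a_n)$, the equality $\Psi_n(a_n)=0$ implies $q_n\in M_n$.

With probability at least $1-2\sum_n\eta_n=7/8$, no $q_n$ lies in $M_n$ and none of the events (9) occurs. In that case $\Psi_m(a_m)>0$ for all $m$, and so $\Psi(a_m)=\Psi_m(a_m)$. As $\Psi\ge\Psi_m$, the point $a_m$ also minimizes $\Psi+\frac12\|\cdot-q_m\|^2$, that is, $a_m=Tq_m$. Hence the simulation coincides with the true run on $T$ with probability at least $7/8$.

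Suppose that $\kappa$ is finite. By hypothesis, the simulated output then lies in $U_\kappa$ with probability at least $7/8-o(1)$. This eventually exceeds $5/6$ and increases the index beyond $\kappa$, a contradiction. So $\kappa=\infty$. Let $n_k$ be the step at which the index passes from $k$ to $k+1$. In the true run, $\mathbb P(x_{n_k}\in U_k)\ge5/6-1/8>2/3$. □

We say that a method *succeeds* on $T$ if, almost surely, its outputs converge in norm to some point of $S_\varphi$.

**Theorem 3.** *Let $T$ range over the firmly nonexpansive mappings that have a fixed point.*

**(a)** *If the tolerance $\varphi$ is not admissible, there is a bounded closed convex set $C\subset\ell_2$ for which no method succeeds on every $T$.*

**(b)** *For $\varphi(t)=t$, the same holds with $C\subset\mathbb R^3$.*

**(c)** *For $\varphi(t)=t$, it holds in $\ell_2$ even when $T$ is restricted to mappings for which $S_\varphi$ is a single point.*

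**(d)** *Let $C=\mathbb R\times\{0\}\times[0,1]\subset\mathbb R^3$. Suppose that a method converges almost surely to a point of $Sol$ whenever $Sol\ne\emptyset$. Then there is a $T$, for which $\Delta=1$ is attained, on which its outputs are unbounded with positive probability.*

**Proof.** Let $\{e_k\}$ be the standard basis of $\ell_2$, and let
$$B=\{s\in\ell_2:\|s\|\le1,\ s_j\ge0\text{ for all }j\}.$$
In (a) and (c) we take $Y=\ell_2\times\mathbb R$, with points $(s,r)$, and $C=B\times\{0\}\times[0,1]$. The space $E=Y\times\mathbb R$ is isometric to $\ell_2$. In (b) and (d) we take $Y=\mathbb R^2$.

**(a)** Since (2) fails, there are $\delta>0$, $c\in(0,1/2]$ and positive numbers $t_k\uparrow\delta$ such that
$$\omega_k:=\delta-t_k\in(0,\min\{1,c/\delta\}),\qquad\varphi(t_k)\le\delta-2c\,\omega_k .$$
Put
$$\varepsilon_k=(1-c)\omega_k,\qquad\beta_k=\sqrt{1-\varepsilon_k^2},\qquad\rho_k=t_k+\varepsilon_k=\delta-c\,\omega_k .$$
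Then $\beta_k\delta\ge\delta-\delta\omega_k^2>\rho_k$, and $\beta_kt_k\to\delta$. After passing to a subsequence and relabelling, we may assume that
$$\beta_j\beta_kt_k\ge\rho_j\qquad\text{for }j<k.\tag{10}$$
Define
$$G_k=\{(s,r):\varepsilon_js_j+\beta_jr\ge\rho_j\text{ for }j=1,\dots,k\}.$$
These sets decrease, and all contain $(0,\delta)$.

Let $F(T)=G_k\times\{h\}$ with $h\in[0,1]$, and let $x=(s,0,h')\in C$. Since $(\varepsilon_ke_k,\beta_k)$ is a unit vector,
$$\Phi(x)\ge\rho_k-\varepsilon_ks_k\ge t_k .$$
The point $(e_k,0)+t_k(\varepsilon_ke_k,\beta_k)$ satisfies the $k$th constraint with equality, and satisfies the earlier ones by (10). Thus $\Phi(e_k,0,h)=t_k$ and $\Delta=t_k$.

Every $x\in S_\varphi$ therefore satisfies $\rho_k-\varepsilon_ks_k\le\delta-2c\,\omega_k$, that is, $s_k\ge c/(1-c)$. So $S_\varphi$ lies in the open set $U_k=\{s_k>c\}$.

A method that succeeds on every $T$ thus satisfies the hypothesis of Lemma 7. On the mapping supplied by that lemma its outputs converge almost surely in norm. The coordinate $s_k$ of $x_{n_k}$ then tends to $0$ almost surely, which contradicts (8).

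**(b)** Let $C=[-1,1]\times\{0\}\times[0,1]$ and
$$G_k=\{(s,r):|s|\le1,\ r\ge\chi_k(s)\},\qquad\chi_k(s)=2-4^{-k}\big(2+(-1)^ks\big).$$
On $[-1,1]$ the functions $\chi_k$ are positive and increase to $2$, and $\chi_k$ has the unique minimizer $(-1)^k$. If $F(T)=G_k\times\{h\}$, then $S_\varphi=\{((-1)^k,0,h)\}$.

Apply Lemma 7 with $U_k=\{(-1)^ks>1/2\}$ to a method that always succeeds. By (8), $\|x_{n_{k+1}}-x_{n_k}\|>1$ with probability at least $1/3$ for every $k$. This excludes almost sure convergence.

**(c)** Let $G_k=\{(s,r):s\in B,\ r\ge\chi_k(s)\}$, where now
$$\chi_k(s)=2+\sum_{j\ge1}8^{-j}s_j-4^{-k}(1+s_k).$$
On $B$ these functions are positive and increase to $2+\sum_j8^{-j}s_j$. The unique minimizer of $\chi_k$ on $B$ is $e_k$, and that of the limit function is $0$. Hence $S_\varphi$ is a single point whenever $F(T)=G_k\times\{h\}$, including $k=\infty$. Lemma 7 with $U_k=\{s_k>1/2\}$ gives the same contradiction as in (a).

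**(d)** Let $G_k=\{(s,r):s\ge0,\ r\ge1-s/k\}$. If $F(T)=G_k\times\{h\}$, then $Sol$ is nonempty and lies in $U_k=\{s>k-1\}$. Lemma 7 supplies a mapping with $F(T)=\{s\ge0,\ r\ge1\}\times\{h\}$, for which $\Delta=1$ is attained. By (8), the outputs on this mapping are not almost surely bounded. □

Theorems 1 and 3(a) together give the characterization announced in the introduction.

**Corollary 3.** *For a tolerance $\varphi$, the following are equivalent.*

1. *$\varphi$ satisfies (2).*
2. *Algorithm 1 converges strongly to $Proj^f_{S_\varphi}(u)$ for all data satisfying the assumptions of Section 2, (B1) and (B2).*
3. *For every nonempty bounded closed convex $C\subset\ell_2$, some method succeeds on every firmly nonexpansive $T$ with a fixed point.*

## 6. Conclusions

On a bounded search set, the assumption of a common solution can be replaced by solvability of the individual problems and finiteness of the least discrepancy. One algorithm finds the projection onto the common solution set when that set meets the search set. Otherwise it converges strongly to a canonical point whose discrepancy is within any prescribed factor $\tau>1$ of the optimum. Condition (2) describes exactly the continuous tolerances that methods based on evaluations can achieve. We prove no convergence rate, and we leave open whether the same result holds with a bounded number of stored cuts per set.

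## References

1. Blum, E.; Oettli, W. From optimization and variational inequalities to equilibrium problems. *Math. Stud.* **1994**, *63*, 123–145.
2. Korpelevich, G.M. The extragradient method for finding saddle points and other problems. *Ekonom. Mat. Metody* **1976**, *12*, 747–756.
3. Quoc, T.D.; Muu, L.D.; Nguyen, V.H. Extragradient algorithms extended to equilibrium problems. *Optimization* **2008**, *57*, 749–776.
4. Hieu, D.V. Halpern subgradient extragradient method extended to equilibrium problems. *RACSAM* **2017**, *111*, 823–840.
5. Eskandani, G.Z.; Raeisi, M.; Rassias, T.M. A hybrid extragradient method for solving pseudomonotone equilibrium problems using Bregman distance. *J. Fixed Point Theory Appl.* **2018**, *20*, 132.
6. Bokodisa, A.T.; Jolaoso, L.O.; Aphane, M. Halpern-subgradient extragradient method for solving equilibrium and common fixed point problems in reflexive Banach spaces. *Mathematics* **2021**, *9*, 743.
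7. Oyewole, O.K.; Jolaoso, L.O.; Aremu, K.O. Strong convergence of a Bregman projection method for the solution of pseudomonotone equilibrium problems in Banach spaces. *Kyungpook Math. J.* **2024**, *64*, 69–94.
8. Uba, M.O. Strong convergence for countable generalized Bregman nonexpansive-type mappings with equilibrium and variational inequality constraints. arXiv:2608.04427, 2026.
9. Deng, L.; Hu, R.; Fang, Y. A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces. arXiv:2006.04022, 2020.
10. Yen, L.H.; Muu, L.D. An extragradient algorithm for quasiconvex equilibrium problems without monotonicity. arXiv:2112.03483, 2021.
11. Cheney, W.; Goldstein, A.A. Proximity maps for convex sets. *Proc. Amer. Math. Soc.* **1959**, *10*, 448–450.
12. Combettes, P.L.; Bondon, P. Hard-constrained inconsistent signal feasibility problems. *IEEE Trans. Signal Process.* **1999**, *47*, 2460–2468.
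13. Censor, Y.; Zaknoon, M. Algorithms and convergence results of projection methods for inconsistent feasibility problems: A review. *Pure Appl. Funct. Anal.* **2018**, *3*, 565–586.
14. Aharoni, R.; Censor, Y.; Jiang, Z. Finding a best approximation pair of points for two polyhedra. *Comput. Optim. Appl.* **2018**, *71*, 509–523.
15. Censor, Y.; Mansour, R.; Reem, D. The alternating simultaneous Halpern–Lions–Wittmann–Bauschke algorithm for finding the best approximation pair for two disjoint intersections of convex sets. *J. Approx. Theory* **2024**, *301*, 106045.
16. Takahashi, W.; Takeuchi, Y.; Kubota, R. Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. *J. Math. Anal. Appl.* **2008**, *341*, 276–286.
17. Bauschke, H.H.; Chen, J.; Wang, X. A Bregman projection method for approximating fixed points of quasi-Bregman nonexpansive mappings. arXiv:1309.6402, 2013.
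18. Kimura, Y.; Takahashi, W. On a hybrid method for a family of relatively nonexpansive mappings in a Banach space. *J. Math. Anal. Appl.* **2009**, *357*, 356–363.
19. Lemaréchal, C.; Nemirovskii, A.; Nesterov, Y. New variants of bundle methods. *Math. Program.* **1995**, *69*, 111–147.
20. Morozov, V.A. *Methods for Solving Incorrectly Posed Problems*; Springer: New York, 1984.
21. Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, 1983.
22. Ben-Artzi, J.; Colbrook, M.J.; Hansen, A.C.; Nevanlinna, O.; Seidel, M. Computing spectra: On the solvability complexity index hierarchy and towers of algorithms. arXiv:1508.03280.
23. Neumann, E. Computational problems in metric fixed point theory and their Weihrauch degrees. *Log. Methods Comput. Sci.* **2015**, *11*(4).
24. Phelps, R.R. *Convex Functions, Monotone Operators and Differentiability*, 2nd ed.; Springer: Berlin, 1993.
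25. Fan, K. A generalization of Tychonoff's fixed point theorem. *Math. Ann.* **1961**, *142*, 305–310.
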